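# On the Limits of Recomputation in Classical LU Factorization: I/O Bounds When the Matrix Is Free

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwasniewski et al. gave the lower bound $2N^3/(3\sqrt M)$ on the total communication of classical LU factorization with local memories of $M$ words. They also observed that a matrix product needs asymptotically less I/O if one factor can be generated on the fly. We determine how much this device can do for LU.

We let every processor generate any matrix entry for free, reorder sums, and recompute any value. We prove that classical elimination with $W$ multiplications, on any number of processors, still loads at least

$$\frac{2\,(N-C\nu)_+^3}{3\sqrt M}\ \text{ words},\qquad \nu=\min\Big\{M,\ \sqrt{M\log\big(2+W/(N^2\sqrt M)\big)}\Big\},$$

where $C$ is a large absolute constant. For $W\ge N^3$, a sequential schedule matches this bound up to the value of $C$ and lower-order terms. For $M\ge 20N$, loads can be avoided altogether, and the least work that achieves this is $N^3\,2^{\Theta(N^2/M)}$, up to constant factors. The lower bounds come from a reduction to First-Fit coloring of interval graphs.

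## 1 Introduction

Moving a value often costs more than computing it again. Recomputation is especially tempting when the input is given by a formula, as it is for kernel, boundary-element, and pseudorandom matrices. Every intermediate result can then, in principle, be rebuilt without reading anything.

Kwasniewski, Ben-Nun, Ziogas, Schneider, Besta, and Hoefler [1] allow recomputation in their framework for I/O lower bounds. In [1, §4.2] they multiply two matrices, one of which is generated on the fly, and the leading I/O term drops from $2N^3/\sqrt M$ to $N^3/M$. In [1, §6] they treat the LU factorization of a stored matrix and obtain the bound $2N^3/(3P\sqrt M)$ per processor. Their algorithm COnfLUX has a stated leading cost of $N^3/(P\sqrt M)$.

These two sections raise a question. *How far below the LU bound can one go if the matrix is generated on the fly?* Dominator sets alone cannot answer it, because no value then depends on anything that has to be loaded. The answer depends on the amount of arithmetic one is willing to spend.

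We answer the question for classical elimination. With $W$ multiplications, recomputation removes the cost of the first $\Theta(\nu)$ elimination steps, where

$$\nu=\min\Big\{M,\ \sqrt{M\log\big(2+W/(N^2\sqrt M)\big)}\Big\}.\tag{1}$$

The remaining steps cost as much as they do for a stored matrix. In particular, as $N^2/M\to\infty$, improving the constant $2/3$ by any fixed amount multiplies the arithmetic by $2^{\Omega(N^2/M)}$. If $M\ge20N$, a factor of $2^{O(N^2/M)}$ is enough to remove every load.

Our contributions are:

- A bound on the number of factor entries that a processor can rebuild from limited data with limited work (Section 3).
- A parallel I/O lower bound with leading constant $2/3$ that allows free inputs, arbitrary summation orders, and recomputation, and its analogue for Cholesky factorization (Sections 4 and 5).
- A time–space tradeoff for classical LU that is tight up to the constant in the exponent. Without loads, polynomial work is possible exactly when $M=\Omega(N^2/\log N)$ (Sections 5 and 6).
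- A matching sequential schedule. For $N\le M\le N^{2-\varepsilon}$ and any polynomial budget $W\ge N^3$, the optimal number of loads is $2N^3/(3\sqrt M)-\Theta(N^2\sqrt{\log N})$ (Section 6).

The results are asymptotic. Apart from the leading coefficients, the constants are large and have not been optimized.

## 2 Background

Logarithms are binary, and $z_+=\max\{z,0\}$.

### 2.1 Machine Model

There are $P\ge1$ processors, each with a private fast memory of $M$ words, and an unbounded slow memory. A *load* copies one word into a fast memory, either from slow memory or from another processor. We write $Q$ for the total number of loads. Some processor performs at least $Q/P$ of them.

A schedule need not use the slow memory. Our lower bounds therefore cover both the sequential and the parallel machine of [1].

### 2.2 Input Program

Classical LU factorization of an $N\times N$ matrix $(a_{ij})$, $N\ge2$, evaluates

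$$x_{ij}=a_{ij}-\sum_{k<i}x_{ik}x_{kj}\quad(i\le j),\qquad x_{ij}=\Big(a_{ij}-\sum_{k<j}x_{ik}x_{kj}\Big)\Big/x_{jj}\quad(i>j).\tag{2}$$

The entries with $i\le j$ form $U$, and the others form $L$.

We call $p=(i,j)$ a *position* and $\operatorname{lev}(p)=\min\{i,j\}$ its *level*. Its *terms* are $a_{ij}$, with index $0$, and $-x_{ik}x_{kj}$, with index $k$, for $1\le k<\operatorname{lev}(p)$. Its *operands at level $k$* are the positions $(i,k)$ and $(k,j)$.

### 2.3 Schedules and Pebble Games

Every word belongs to one position. It holds either a *partial sum* over a nonempty set of that position's terms, or the *final* value $x_{ij}$. All memories start empty. A *schedule* is a finite sequence of the following moves, each made by one processor.

1. **Generate** any entry $a_{ij}$.
2. **Multiply** resident final words of $(i,k)$ and $(k,j)$ to obtain term $k$ of $(i,j)$.
3. **Add** two resident partial sums of one position that have disjoint term sets.
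4. **Finish** a resident sum of all terms of a position, dividing by a resident $x_{jj}$ if $i>j$.
5. **Load** a word.
6. **Store** a resident word in slow memory, or **discard** it.

Moves 1–5 create a new word and leave their arguments in place. Every move may be repeated, and two creations of the same value give two different words.

A schedule is *complete* if it creates a final word for every position. We call its multiply moves *products*, and their number its *work*.

**Note.** A pebbling of the LU cDAG of [1] with $M$ red pebbles per processor gives such a schedule with $M+1$ words and no more loads. If the entries $a_{ij}$ are computed from auxiliary data, ignoring that data again leaves a schedule. The lower bounds also apply to a run with pivoting whose factors are evaluated by (2) for the permuted matrix: relabel the rows and ignore all other words.

**Trees.** The *parents* of a word are the words of the same position from which it was made. They are the two summands of an addition, the sum that was finished, or the word that was copied by a load. For a load from slow memory, the parent is the word that was stored.

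Let $T(z)$ consist of $z$ and its ancestors. Summands have disjoint nonempty term sets, so $T(z)$ is a tree. It has one leaf, created by move 1 or 2, for each term of $z$.

### 2.4 Walls

First-Fit colors intervals one at a time. Each receives the least positive integer not used on an earlier interval that meets it. Kierstead [8] proved that the number of colors is linear in the maximum overlap. We use the following version, due to Narayanaswamy and Subhash Babu [10], who built on [9]. See [11] for the history.

> If no point lies in more than $\omega$ intervals of a finite family, then First-Fit uses at most $8\omega$ colors, in any order of presentation.

This is the only external result that our proofs need. From now on, an interval is a set of consecutive integers.

**Lemma 1.** *Let $U_1,\dots,U_\ell$ be finite sets of integers with $U_\ell\neq\emptyset$. Suppose that every maximal interval of $U_y$ meets $U_{y'}$ for all $y'<y$. Then some integer lies in at least $\ell/8$ of the sets.*

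*Proof.* Present the maximal intervals of $U_1$ to First-Fit, then those of $U_2$, and so on. Intervals from one set are disjoint, so by induction those from $U_y$ receive color $y$. Thus $\ell$ colors are used. ∎

A structure of this kind is known as a *wall*.

## 3 Bounds on Recomputation

A *segment* is a run of consecutive moves of one processor. Its *instants* are the states of that processor's memory before the first move and after each move. An *entry word* is a word that is resident at the first instant or is loaded during the segment. We use the following notation for a fixed segment.

| Symbol | Meaning |
|---|---|
| $E$ | positions that have an entry word |
| $F$ | positions with a final word resident at some instant |
| $F\setminus E$ | the *rebuilt* positions |
| $s(n)$ | number of rebuilt positions of level greater than $n$ |
| $e(n)$ | number of positions in $E$ of level at most $n$ |

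Put $C_0=6\cdot10^4$. The main result of this section is the following.

**Lemma 2.** *Let $X\ge M$, $q\ge1$ and $n$ be integers, and consider a segment with $|E|\le X$. Suppose that either*

1. *$n\ge9X$, or*
2. *$n\ge C_0\sqrt{qX}$, and the segment has fewer than $2^qX^{3/2}$ products.*

*Then $s(n)\le e(n)$.*

**Intuition.** *A processor can rebuild some factor entries beyond level $n$. Unless it does exponential work, however, it needs at least as many entry words at the lower levels. Rebuilding is then no cheaper than loading.*

The proof uses three auxiliary lemmas.

### 3.1 Jobs

Let $p$ be rebuilt, and let $f$ be a final word of $p$ that is resident in the segment. Since $p$ has no entry word, all of $T(f)$ is created in the segment without loads.

The set of instants at which some word of $T(f)$ is resident is called a *job* of $p$. It is an interval, because each word is resident during an interval and its parents are resident when it is created. A position may have many jobs.

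**Lemma 3.** *In every segment:*

(a) *At any instant, at most $M$ positions have a job containing that instant.*

(b) *A job $J$ of $p$ contains $\operatorname{lev}(p)-1$ products for $p$. Every operand of $p$ lies in $F$, and it either lies in $E$ or has a job that meets $J$.*

(c) *Any $s$ positions of level greater than $k$ have at least $\sqrt s$ distinct operands at level $k$.*

*Proof.* Throughout a job of $p$, some word of $p$ is resident. This gives (a).

For (b), each product leaf of $T(f)$ is created at an instant of $J$. Final words of its two operands are resident at that instant.

For (c), the positions occupy at least $\sqrt s$ rows or at least $\sqrt s$ columns. Each such row $i$ gives the operand $(i,k)$, and each such column $j$ gives $(k,j)$. ∎

**Lemma 4.** *Every rebuilt position has level at most $8M+|E|$.*

*Proof.* Let the position have level $\ell$. Take level $\ell$ and all lower levels that contain no position of $E$. These are at least $\ell-|E|$ levels. For each of them, form the union of the jobs at that level.

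By Lemma 3(b), these unions satisfy the hypothesis of Lemma 1. Some instant therefore lies in jobs of at least $(\ell-|E|)/8$ different positions. Now apply Lemma 3(a). ∎

### 3.2 The Cost of Rebuilding

Lemma 4 says nothing when $M\ge N$. For larger memories, we build a wall in which each row represents a band of levels.

**Lemma 5.** *Let $M\le X$, $|E|\le X$ and $1\le q\le X$, with $q$ an integer. Put $r=\lceil\sqrt{X/q}\,\rceil$ and $w=1600r$. If $s(18qw)\ge r^2$, then the segment has at least $2^qX^{3/2}$ products.*

**Intuition.** *To serve a higher band, a band must either occupy much memory or be worked on in many separate pieces. In the second case, we can discard most pieces at random and still keep a wall. Lemma 1 then forces a very unlikely overlap among the surviving pieces. It can occur for every random choice only if there are exponentially many pieces.*

*Proof.* **Step 1: bands.** For $y=1,\dots,17q$, let band $y$ consist of the positions with levels in $(yw,(y+1)w]$. All these levels are at most $18qw$.

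Since $qr^2\ge X$, fewer than $q$ bands contain more than $r^2$ positions of $E$. Retain $16q$ of the other bands. From now on, only retained bands are considered.

Let $d_y(t)$ be the number of positions in band $y$ that have a job containing the instant $t$. By Lemma 3(a),

$$\sum_y d_y(t)\le M\le qr^2.\tag{3}$$

Call an interval *$y$-rich* if it entirely contains jobs of at least $r^2$ distinct positions of band $y$.

**Step 2: plateaus and pieces.** Consider the maximal intervals on which $d_y\ge r^2$. Call one of them a *plateau* of band $y$ if it contains an instant $t$ with $d_y(t)\ge3r^2$.

Every plateau is $y$-rich. Indeed, a job through $t$ that leaves the plateau contains the instant just before it or the instant just after it. At each of these instants, if it exists, $d_y<r^2$. So at least $r^2$ positions have a job inside the plateau.

Separately, cut the instants of the segment from left to right into *pieces* of band $y$. Each piece is the shortest $y$-rich interval that starts at the first unused instant. A remainder that is not $y$-rich may be left at the end. Call the pieces and the remainder *cells*. A cell with its last instant removed is not $y$-rich.

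**Step 3: support.** We claim the following.

> If an interval $J$ contains jobs of $r^2$ distinct positions whose levels lie above band $y$, then $J$ meets a plateau of band $y$ or 200 consecutive pieces of band $y$.

By Lemma 3(c), these positions have at least $wr=1600r^2$ operands in band $y$. At most $r^2$ of them lie in $E$. By Lemma 3(b), at least $1599r^2$ positions of band $y$ have a job that meets $J$.

Suppose that $J$ meets no plateau, so that $d_y<3r^2$ on $J$. Let $Z$ be a cell that meets $J$. A job that meets $J\cap Z$ contains one of the two endpoints of $J\cap Z$ or lies strictly between them. Jobs of the first kind account for fewer than $6r^2$ positions of band $y$. Jobs of the second kind lie in $Z$ and avoid its last instant, so they account for fewer than $r^2$.

Hence $J$ meets more than $1599/7>201$ cells. These are consecutive, and at most the last one is not a piece. The claim follows.

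**Step 4: a random wall.** Number the pieces of each band from left to right. Independently for each band, choose a uniformly random residue modulo 200, and *mark* the pieces whose numbers have that residue. Let $U_y$ be the union of the plateaus and the marked pieces of band $y$.

Fix any outcome. Each maximal interval of $U_y$ contains a plateau or a piece, so it is $y$-rich. By Step 3, it meets $U_{y'}$ for every lower band $y'$. The set belonging to the highest band is nonempty, because $s(18qw)\ge r^2$ lets us apply Step 3 to the whole segment.

Lemma 1 gives an instant that lies in at least $2q$ of the sets $U_y$. By (3), it lies in plateaus of at most $q$ bands. It therefore lies in marked pieces of $q$ different bands. The earliest right endpoint of these $q$ pieces also lies in all of them.

**Step 5: counting.** Let $\Pi$ be the total number of pieces, which does not depend on the marking. A fixed instant lies in a marked piece of a given band with probability at most $1/200$, independently across bands. The probability that this happens in at least $q$ bands is at most

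$$\binom{16q}{q}200^{-q}\le\Big(\frac{16\,\mathrm e}{200}\Big)^q\le4^{-q}.$$

By Step 4, in every outcome it happens at one of the at most $\Pi$ right endpoints. The union bound gives $\Pi\ge4^q$.

Positions in the bands have level greater than $w$. By Lemma 3(b), each piece thus contains at least $r^2w\ge r^3$ products for positions of its own band. No product is counted twice, since the pieces of one band are disjoint. The number of products is therefore at least

$$4^qr^3\ \ge\ 4^qq^{-3/2}X^{3/2}\ \ge\ 2^qX^{3/2}.\qquad∎$$

### 3.3 Proof of Lemma 2

If $n\ge9X$, then Lemma 4 gives $s(n)=0$. This settles case 1, and also case 2 when $q>X$.

Now assume case 2 with $q\le X$, and take $r$ and $w$ from Lemma 5. Since $r\le2\sqrt{X/q}$,

$$18qw+4r\le28804\,qr\le C_0\sqrt{qX}\le n.\tag{4}$$

Suppose that $s(n)>e(n)$. By Lemma 3(b) and (c), each level $k$ contains at least $\sqrt{s(k)}$ positions of $F$. Sum this over the levels $n-d+1,\dots,n$, and remove the at most $e(n)$ positions that lie in $E$. For $0\le d\le n$ we obtain

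$$s(n-d)\ \ge\ s(n)-e(n)+\sum_{u=0}^{d-1}\sqrt{s(n-u)}\ \ge\ 1+\sum_{u=0}^{d-1}\sqrt{s(n-u)}.$$

Because $1+d(d+1)/8\ge(d+1)^2/16$, induction on $d$ yields $s(n-d)\ge(d+1)^2/16$.

Taking $d=4r$ and using (4), we get $s(18qw)\ge s(n-4r)\ge r^2$. Lemma 5 now contradicts the assumed bound on the number of products. ∎

## 4 From Segments to Parallel I/O Lower Bounds

To obtain the constant $2/3$, we must show that operands and accumulators compete for the same memory. There are two obstacles. An accumulator can be started without a load. Moreover, one loaded partial sum can serve as an accumulator and also be finished into an operand. We handle both by choosing carefully which products to count.

### 4.1 Principal Trees and Charged Moves

Fix a complete schedule with $Q$ loads and work at most $W$, and an integer $q\ge1$. Put

$$n=\min\big\{27M,\ \lceil C_0\sqrt{3qM}\,\rceil\big\},\qquad m=N-n,\qquad\gamma=\lfloor2^q\sqrt M\rfloor,\tag{5}$$

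and assume $m\ge1$. Call the $m^2$ positions of level greater than $n$ *deep*.

Let $\lambda(z)$ be the number of words in $T(z)$ that were created by loads. For each deep position $p$, let $f_p$ be a final word of $p$ that minimizes $\lambda$. Among the minimizers, take the one created first. The word $f_p$ is created by a finish move, since the parent of a loaded word has a smaller value of $\lambda$.

The words of the trees $T(f_p)$ are *principal*. A *principal product* is a product that creates a principal word and has index $k>n$. There is exactly one for each triple with $n<k<\min\{i,j\}$. Their number is

$$\sum_{d=0}^{m-1}d^2\ \ge\ \frac{(m-1)^3}{3}.\tag{6}$$

In $T(f_p)$, delete the edge between each loaded word and its parent. This leaves $\lambda(f_p)+1$ subtrees, which we call *fragments*. Each fragment lies on one processor. As with jobs, the instants at which it has a resident word form an interval.

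A move is *charged* if it

- (a) loads a word that is not principal,
- (b) creates the earliest word of a fragment,
- (c) creates one of the words $f_p$, or
- (d) is the $\gamma$-th, $2\gamma$-th, … product of its processor.

Types (a), (b) and (c) are mutually exclusive. There are $Q-\sum_p\lambda(f_p)$ moves of type (a) and $\sum_p(\lambda(f_p)+1)$ of type (b). The total number $G$ of charged moves therefore satisfies

$$G\le Q+2m^2+W/\gamma.\tag{7}$$

### 4.2 Products per Segment

**Lemma 6.** *Suppose that a segment starts with $M_0$ resident words and contains $g$ charged moves, where $\kappa=M_0+g\le3M$. Then it contains at most $(\kappa/3)^{3/2}$ principal products.*

*Proof.* Define the *tokens* of the segment to be

- its entry words that are not principal,
- the fragments that have a word resident at one of its instants, and
- the words $f_p$ that it creates.

Each token belongs to one position.

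There are at most $\kappa$ tokens. A token of the first kind is initially resident or comes from a move of type (a). A token of the second kind has an initially resident word or begins with a move of type (b). A token of the third kind comes from a move of type (c).

Every position in $E$ has a token, so $|E|\le3M$. Because of type (d), the segment has fewer than $(3M+1)\gamma\le2^q(3M)^{3/2}$ products. Lemma 2 applies with $X=3M$ and gives $s(n)\le e(n)$.

Let $D$ be the set of positions for which the segment makes a principal product. Every position in $D$ is deep and has a fragment token. We claim that *each $p\in D\cap E\cap F$ has at least two tokens.*

Suppose not. Then the only token of $p$ is a fragment $\Phi$, and all entry words of $p$ lie in $\Phi$. Let $z$ be the word of $\Phi$ closest to the root $f_p$. Let $f$ be a final word of $p$ that is resident in the segment.

Follow $T(f)$ from $f$ toward its leaves, stopping at entry words. Every word passed before stopping was created in the segment without a load. Every entry word reached lies in $\Phi\subseteq T(z)$. Hence all loaded words of $T(f)$ lie in $T(z)$, and

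$$\lambda(f)\le\lambda(z)\le\lambda(f_p).$$

The second inequality is strict unless $z=f_p$, since otherwise the next word after $z$ toward the root is a loaded copy of $z$. By the choice of $f_p$, we conclude that $z=f_p$ and that $f_p$ is created no later than $f$.

Thus $f_p$ is created on this processor, no later than the end of the segment. It is also created after the principal product for $p$ that the segment makes. So $f_p$ is created in the segment and is a second token. This contradiction proves the claim.

Let $F'$ be the set of deep positions in $F$. By the claim, the deep positions own at least $|D|+|F'\cap E|$ tokens. The other positions own at least $e(n)\ge s(n)=|F'\setminus E|$ tokens. Therefore

$$|D|+|F'|\le\kappa.\tag{8}$$

For $k>n$, let $\phi_k$ be the number of positions of $F'$ at level $k$. A principal product of index $k$ is determined by its position. It is also determined by its two operands at level $k$, one below and one above the diagonal. The number of these products in the segment is thus at most

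$$\min\{|D|,\ \phi_k^2/4\}\le\tfrac12\phi_k\sqrt{|D|}.\tag{9}$$

Summing over $k$ gives $\frac12|F'|\sqrt{|D|}$. Under (8), this is at most $(\kappa/3)^{3/2}$, with the maximum at $|D|=\kappa/3$. ∎

### 4.3 Summing over Processors

**Lemma 7.** *With the parameters (5),*

$$Q\ \ge\ \frac{2(m-1)^3}{3\sqrt M}-2m^2-\frac W\gamma.$$

*Proof.* Consider a processor with $g$ charged moves in total. Cut its moves into segments. The first segment starts with an empty memory and takes $3M$ charged moves, or all of them if there are fewer. Each later segment takes $2M$ charged moves, except that the last may take fewer.

There are at most $g/(2M)$ later segments, and each starts with at most $M$ words. So every segment has $\kappa\le3M$, and the values of $\kappa$ sum to at most $3g/2$.

By Lemma 6, a segment contains at most $(\kappa/3)^{3/2}\le\kappa\sqrt M/3$ principal products. The processor therefore makes at most $g\sqrt M/2$ of them. Sum over the processors and use (6) and (7). ∎

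**Note.** The bound has no error term that grows with $P$, and it does not assume that the work is balanced.

## 5 Bounds for LU Factorization with a Free Matrix

**Theorem 1.** *There is an absolute constant $C$ such that every complete schedule with work at most $W$, on any number of processors, satisfies*

$$Q\ \ge\ \frac{2\,(N-C\nu)_+^3}{3\sqrt M},$$

*where $\nu$ is given by (1).*

*Proof.* Take $q=\lceil\log(2+W/(N^2\sqrt M))\rceil$ in (5). Then $n=O(\nu)$. Also $\gamma\ge2^{q-1}\sqrt M$, so $W/\gamma\le2N^2$.

Since $\nu\ge\sqrt M$, we can choose $C$ so that $C\nu\ge2(n+1)+24\sqrt M$. We may assume $N>C\nu$. Put $u=N-n-1\ge N/2$ and $\delta=24\sqrt M\le u$. Lemma 7 gives

$$Q\ge\frac{2u^3}{3\sqrt M}-4N^2.$$

We have $u^3-(u-\delta)^3\ge\delta u^2\ge6N^2\sqrt M$. Hence $Q\ge2(u-\delta)^3/(3\sqrt M)$, and $u-\delta\ge N-C\nu$. ∎

**Corollary 1.** *As $N\to\infty$, we have $Q\ge(\frac23-o(1))N^3/\sqrt M$ in each of these cases:*

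1. *$M=o(N)$, and the work is arbitrary;*
2. *$M=o(N^2)$, and $W\le N^3\,2^{o(N^2/M)}$.*

*Proof.* In the second case, the logarithm in (1) is $o(N^2/M)+O(\log(N^2/M))=o(N^2/M)$. So $\nu=o(N)$ in both cases. ∎

Without loads, we obtain a time–space tradeoff.

**Theorem 2.** *There is an absolute constant $c>0$ such that every complete schedule with $Q=0$ has $M\ge N/8$ and work at least $cN^3\,2^{cN^2/M}$.*

*Proof.* Take a processor that creates $x_{NN}$, and regard its whole run as one segment. Then $E=\emptyset$ and $(N,N)$ is rebuilt. Lemma 4 gives $N\le8M$.

Put $y=N^2/M$ and $q=\lfloor(N-1)^2/(C_0^2M)\rfloor\ge y/(4C_0^2)-1$. If $q=0$, then $y$ is bounded. In that case it suffices that every complete schedule makes at least $(N-1)^3/3$ products.

If $q\ge1$, apply Lemma 2 with $X=M$ and $n=N-1$. Since $s(N-1)=1>0=e(N-1)$, the work is at least

$$2^qM^{3/2}\ \ge\ \tfrac12N^3y^{-3/2}\,2^{y/(4C_0^2)}\ \ge\ cN^32^{cy}$$

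for a sufficiently small $c$. ∎

**Cholesky factorization.** Here the positions are the pairs with $i\ge j$, and term $k$ of $(i,j)$ is $-x_{ik}x_{jk}$. A diagonal position is finished by a square root. Schedules are otherwise defined as before.

**Corollary 2.** *Theorem 2 holds for classical Cholesky factorization. Theorem 1 holds with $2/3$ replaced by $1/(3\sqrt2)$. The constants $c$ and $C$ may change.*

*Proof.* The operands of $(i,j)$ at level $k$ are now $(i,k)$ and $(j,k)$. Lemma 3(c) remains true, so Section 3 and inequality (8) are unchanged. A complete schedule still makes $\Omega(N^3)$ products, and Theorem 2 follows as before.

For Theorem 1, count only the principal products with $i>j$. There are $\binom m3\ge(m-2)_+^3/6$ of them. In (9), $\phi_k^2/4$ becomes $\phi_k^2/2$, which multiplies the bound of Lemma 6 by $\sqrt2$. We obtain $Q\ge(m-2)_+^3/(3\sqrt{2M})-4N^2$. The last term is absorbed as in Theorem 1, now with $\delta=68\sqrt M$. ∎

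## 6 A Matching Schedule

The schedule uses one processor and has two phases. The first performs $\Theta(\nu)$ elimination steps without loading anything. The second factors what remains out of core. Both add the terms of each sum in increasing order of $k$, so neither relies on reordering.

### 6.1 Elimination without Loads

Divide the matrix into $\beta\times\beta$ tiles $A_{IJ}$, with smaller tiles at the boundary. For $1\le K\le\min\{I,J\}$, Algorithm 1 returns tile $(I,J)$ as it stands after $K$ block elimination steps. It keeps nothing from earlier calls.

**Algorithm 1.** `Tile(I, J, K)`

```
T ← generate A[I,J]
for k = 1, ..., min(K, I−1, J−1):
    T ← T − Tile(I,k,k) · Tile(k,J,k)
if I = J = K:
    factor T in place
else if min(I,J) = K:
    finish T by a triangular solve with Tile(K,K,K)
return T
```

**Lemma 8.** *Let $h\ge1$ and $1\le\beta\le N$ be integers with $10h\beta^2\le M$, and put $n=\min\{N,h\beta\}$. One processor can produce and store all factor entries of level at most $n$, and the remaining Schur complement, with no loads and with work at most $8N^2\beta\,5^h$.*

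*Proof.* For every tile, call `Tile(I, J, min(I,J,h))` and store the result.

*Work.* Let $t_K$ count the calls made by `Tile(K,K,K)`, including itself. Finishing an off-diagonal tile with $\min\{I,J\}=K$ takes $2t_K$ calls. Thus $t_K=1+4\sum_{k<K}t_k$, which gives $t_K=5^{K-1}$. A tile of the Schur complement takes $1+4\sum_{k\le h}t_k=5^h$ calls.

Charge each tile multiplication to the call that supplied its left factor, and each finishing operation to its own call. Each call is then charged at most $2\beta^3$ products. There are at most $4N^2/\beta^2$ tiles, and the work bound follows.

*Memory.* The parameter $K$ drops by at least one in every two nested calls, so the stack has depth at most $2h+1$. A suspended call holds at most two tiles. The running call holds at most three tiles and two scratch words. The total is at most $(4h+3)\beta^2+2\le10h\beta^2$. ∎

**Theorem 3.** *If $M\ge20N$, there is a complete one-processor schedule with $Q=0$ and work at most $40N^3\,5^{40N^2/M}$.*

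*Proof.* Take $\beta=\min\{N,\lfloor M/(20N)\rfloor\}$ and $h=\lceil N/\beta\rceil$. Then $10h\beta^2\le20N\beta\le M$ and $h\le1+40N^2/M$. Apply Lemma 8. ∎

By Theorems 2 and 3, polynomial work without loads is possible exactly when $M=\Omega(N^2/\log N)$.

**Note.** On a parallel machine, Theorem 3 needs no slow memory if $M\ge\max\{40N,\,2\lceil N^2/P\rceil\}$. Each processor runs the schedule in one half of its memory and keeps its share of the factors in the other half. If also $M=\Theta(N^2/P)$, then communication-free classical LU has optimal work $N^3\,2^{\Theta(P)}$ as $P\to\infty$.

### 6.2 I/O Cost under a Work Budget

**Theorem 4.** *There is an absolute constant $c'>0$ with the following property. For $M\ge9$ and $W\ge N^3$, one processor with slow memory can compute and store the factors with work at most $W$, using at most*

$$\frac{2\,(N-c'\nu)_+^3}{3(\sqrt M-2)}+O(N^2)$$

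*loads and stores.*

*Proof.* **Phase 1.** Put

$$h=\min\big\{\lfloor M/10\rfloor,\ \lfloor\log_5(W/(16N^2\sqrt M))\rfloor\big\}.$$

If $h\ge1$, apply Lemma 8 with $\beta=\min\{N,\lfloor\sqrt{M/(10h)}\rfloor\}$. This takes $N^2$ stores and work at most $W/2$. Either it finishes the factorization, or it performs at least $\sqrt{hM/40}\ge c'\nu$ elimination steps. The remaining Schur complement has order $m\le(N-c'\nu)_+$.

If $h\le0$, store the matrix and put $m=N$. In this case $\nu=O(\sqrt M)$. Replacing $(N-c'\nu)_+$ by $N$ then changes the claimed bound by only $O(N^2)$.

**Phase 2.** We use the standard out-of-core scheme with one resident tile; compare [13]. Let $b=\lfloor\sqrt M\rfloor-1\ge2$, and divide the Schur complement into $b\times b$ tiles. Process them in increasing order of $\min\{I,J\}$, with each diagonal tile first. For each tile:

1. Load it.
2. For each level $k$ covered by an earlier diagonal tile of the Schur complement with a smaller value of $\min\{I,J\}$, load the at most $b$ operands $x_{ik}$. Then load the at most $b$ operands $x_{kj}$ one at a time and apply the updates.
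3. Finish the tile and store it. An off-diagonal tile reads each needed entry of its diagonal tile once.

This needs at most $b^2+b+3\le M$ words. The number of loads in step 2 is at most

$$2b^2\sum_{I,J}(\min\{I,J\}-1)=2b^2\sum_{d<\lceil m/b\rceil}d^2\le\frac{2m^3}{3b}+2m^2.$$

All other transfers number $O(m^2)$, and $b\ge\sqrt M-2$. The work of this phase is at most $N^3/3\le W/2$. ∎

Theorems 1 and 4 together determine the order of the saving that recomputation offers.

**Corollary 3.** *Fix $\varepsilon>0$ and $d\ge3$. Let $N\le M\le N^{2-\varepsilon}$ and $N^3\le W\le N^d$. As $N\to\infty$, the least number of loads of a complete schedule with slow memory and work at most $W$ is*

$$\frac{2N^3}{3\sqrt M}-\Theta\big(N^2\sqrt{\log N}\big).$$

*Proof.* Here $\nu=\Theta(\sqrt{M\log N})=o(N)$. Expand the cubes in Theorems 1 and 4. Replacing $\sqrt M-2$ by $\sqrt M$ changes the upper bound by $O(N^3/M)=O(N^2)$. ∎

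## 7 Related Work

The relevant work falls into three groups.

**I/O bounds for stored inputs.** The segment method goes back to Hong and Kung [3]. Ballard et al. [4] obtained the order $N^3/\sqrt M$ for matrix factorizations. The LU constant $2/3$ is due to Olivry et al. [5], whose model excludes recomputation, and to Kwasniewski et al. [1, 2] in the parallel setting. Beaumont et al. [6] found the Cholesky constant $1/(3\sqrt2)$. Segments with $3M$ available words and the final optimization in Lemma 6 are standard in this line of work; see also [12]. Our contribution is to show that these constants survive free inputs, and to determine how much work is needed to go below them.

**Recomputation and partial sums.** Bilardi and De Stefani [17] prove I/O bounds for Strassen's algorithm that allow recomputation from stored inputs. Papp, Sobczyk, and Yzelman [18] add partial sums to the red-blue game and focus on schedules without recomputation. Generated inputs are used to reduce communication for matrix products in [1, §4.2] and for random sketching in [7]. Tradeoffs between recomputation and memory traffic are also studied for cryptographic hash graphs [20].

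**Time–space tradeoffs.** The closest predecessor of Theorem 2 is due to Tompa [14]. He showed that Warshall's algorithm, whose dependencies resemble those of elimination, needs $\Omega(N)$ space. He also showed that transitive closure by repeated squaring needs superpolynomial time in space $o(N)$. Our bound $M\ge N/8$ is an analogue of the first result that allows reordered sums. Our work bound is superpolynomial throughout $M=o(N^2/\log N)$ and has a matching schedule.

The dichotomy between holding many values and recomputing them often is familiar from Paul, Tarjan, and Celoni [15] and from Lengauer and Tarjan [16], who use graphs built from superconcentrators. Lemma 5 uses a similar dichotomy, but needs only the square-root expansion of Lemma 3(c). Branching-program bounds for matrix problems [19] cover far more algorithms than ours and are polynomial in size.

We are not aware of an earlier exponential tradeoff for LU, or of an earlier use of First-Fit walls in I/O lower bounds. A recent preprint [21] lowers the First-Fit ratio from $8$ to $3+2\sqrt2$. This would change only our unoptimized constants.

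## 8 Conclusions

Generating the input on the fly changes the order of the I/O cost of a matrix product. For classical LU factorization, it saves the cost of $\Theta(\nu)$ elimination steps. When $M=o(N^2)$, the constant $2/3$ of [1] cannot be improved with a work overhead of $2^{o(N^2/M)}$. When $M\ge20N$, an overhead of $O(1)\cdot2^{O(N^2/M)}$ removes all loads.

These bounds concern schedules of recurrence (2). They do not restrict iterative solvers, fast matrix multiplication, or methods that exploit algebraic structure in the generated matrix. Two questions remain open: the sharp constant in the exponent of Theorem 2, and the sharp linear memory threshold for load-free elimination, which lies between $N/8$ and $20N$.
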